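# The Price of a Guarantee: How Large a Dichotomized External Sample Must Be for Safe Borrowing under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** External data that record only a dichotomized outcome can reduce the variance of a linear regression fit. Wang, Ma and Zhao (2025) guarantee that such borrowing does no harm when the covariate shift follows a correctly specified parametric model. We determine how far this guarantee extends when the shift is unknown. Call an estimator *safe* if its local asymptotic risk never exceeds that of optimally weighted least squares on the $n$ target observations. Suppose the $d$ covariates have densities bounded above and below on a cube, mild moment and nondegeneracy conditions hold, and the external sample size $m$ is at least of order $n$. Let the conditional probability of the binary outcome and the density ratio be Hölder of orders $s$ and $t$. If $s<d/4$ and $m=o\{n^{(d+4s)/(4s+4t)}\}$, every safe estimator of a coefficient is asymptotically equivalent to weighted least squares at every interior law, including laws with no shift at all. More generally, for $s>0$ and $s,t\ne d/4$, we find the exact exponent $\alpha^*$ at which safety becomes compatible with efficiency on a given smoother subclass. If $m/n^{\alpha^*}\to0$, safety rules out any locally uniform gain in the interior of that subclass. If $m/n^{\alpha^*}\to\infty$, an explicit safe estimator obtains the entire gain.

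**Key words:** Covariate shift; Data fusion; Efficiency gain; Local asymptotic risk; Lower bound; Safe estimation.

## 1. Introduction

Combining a study with outside data is attractive when it can be done without risk. Semiparametric theory describes the largest possible benefit from data fusion (Li and Luedtke, 2023; Graham, Carone and Rotnitzky, 2024). An investigator also wants an assurance that the combined analysis will be at least as accurate as an analysis of the study alone.

Wang, Ma and Zhao (2025) give such an assurance in an unusual setting. The target study measures a continuous outcome, such as body mass index, and the external study records only whether it exceeds a cutoff. The external data cannot identify the regression coefficients, yet they lower the efficiency bound. Wang et al. construct an estimator that is asymptotically no worse than weighted least squares (WLS) under any working model for the errors. Their theory assumes a correct parametric model for the ratio of the two covariate densities. They regard this as a convenience, and remark that the ratio could also be fitted nonparametrically.

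We ask whether the guarantee survives without that parametric model. The natural hope is for an estimator that is fully efficient when the shift is smooth and falls back on WLS otherwise. Since WLS is valid under every shift, this seems a modest request.

It can nevertheless be impossible. Suppose the shift is restricted only by overlap and the probability of exceeding the cutoff is only known to be Lipschitz. With three covariates, the request can be met with an external sample comparable in size to the target sample. With eight covariates and $m=o(n^3)$, an estimator that is never worse than WLS must ignore the external data to first order. This holds even when the two populations are in fact identical and the errors are normal. Once $m/n^3\to\infty$, the full gain can be had safely.

The closest earlier work concerns doubly robust functionals. Robins and Ritov (1997) exposed the role of smoothness in semiparametric efficiency. For comparable sample sizes, Robins et al. (2009) showed that root-$n$ estimation needs the two nuisance smoothness indices to sum to at least $d/2$. Newey and Robins (2018) and Liu et al. (2017) constructed efficient estimators under weak smoothness, and Liu et al. (2021) studied adaptive rates. Chen (2026) and Shirota (2026) study when a large auxiliary sample improves rates in other models. In our problem the root-$n$ rate is always available, and the question is whether its constant can be lowered at some laws without being raised at others.

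That tradeoff is familiar when auxiliary information may be biased (Bickel, 1984; Armstrong, Kline and Sun, 2024). Here, however, the two sources are exactly exchangeable given the covariates. Liu, Mukherjee and Robins (2023) give assumption-lean tests that can refute the usual justification for neglecting a product bias, but cannot confirm it. Safe borrowing requires confirmation, and we determine how much external data that takes.

Several of our tools are borrowed. The random-sign mixtures follow Birgé and Massart (1995) and Robins et al. (2009), and the uniqueness argument follows Hájek (1972). Estimating a norm to bound a bias is standard for adaptive confidence sets (Robins and van der Vaart, 2006). One of our exponents corresponds to the testing rates of Ingster (1987) and Tang and Yang (2023). Removing least squares bias with determinants is an idea from volume sampling (Dereziński, Warmuth and Hsu, 2022).

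Section 2 formulates the problem, Section 3 gives the lower bound and a matching estimator, and Section 4 illustrates them. Proofs are in the supplementary materials.

In summary, we make three contributions. First, below an explicit external sample size, safety forces asymptotic equivalence with WLS. Second, in that range any asymptotically linear estimator that gains at an interior law has infinite local risk there. Finally, apart from boundary cases, we locate the threshold for safe and efficient borrowing with no logarithmic gap and no smoothness assumption on the external covariate density.

## 2. Problem Set-up

### 2.1 Parameter of interest and the two samples

The target sample consists of $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ has density $f_T$ and
$$
Y=\beta^{\rm T}\tilde X+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad \tilde X=(1,X^{\rm T})^{\rm T}.
$$
An independent external sample consists of $m=m_n$ independent copies of $(X,Z)$, where $X$ has density $f_E$ and $Z=I(Y\le c)$ for a known $c$. The law of $Y$ given $X$ is the same in both populations. Throughout, $n/(n+m)\to\pi\in[0,1)$.

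Write
$$
q(x)={\rm pr}(Z=1\mid x),\quad w=f_T/f_E,\quad v(x)=E(\epsilon^2\mid x),\quad \kappa(x)=E(Z\epsilon\mid x),
$$
$$
\gamma=\frac{\kappa}{q(1-q)},\qquad p=\frac{\pi w}{\pi w+1-\pi},\qquad v_\pi=v-(1-p)\gamma\kappa .
$$
The optimally weighted target-only estimator and the efficient score of Wang et al. (2025) give the respective asymptotic variances
$$
V_{\rm ls}=[E_T\{\tilde X\tilde X^{\rm T}/v(X)\}]^{-1},\qquad
V_{\rm eff}=[E_T\{\tilde X\tilde X^{\rm T}/v_\pi(X)\}]^{-1}.
$$
Since $\gamma=E(Y\mid Z=1,x)-E(Y\mid Z=0,x)<0$, the matrix $V_{\rm ls}-V_{\rm eff}$ is positive definite under the conditions below.

### 2.2 Classes of laws

Let $\|g\|$ be the Lebesgue $L^2$ norm. For $s>0$, let $\|g\|_{[s]}$ be the Hölder norm. It is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms of order $s-\lceil s\rceil+1$ of the highest ones. Put $\|g\|_{[0]}=\|g\|_\infty$.

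Fix a large constant $M$. Let $\mathcal P(s,t)$ contain the laws that satisfy the following for all $x$:

- **(C1)** $|\beta|\le M$, $\ E(|\epsilon|^3\mid x)\le M$, $\ M^{-1}\le f_T,f_E\le M$, $\ q(1-q)\ge M^{-1}$ and $v-\gamma\kappa\ge M^{-1}$.
- **(C2)** $\|q\|_{[s]}\le M$ and $\|w\|_{[t]}\le M$.

Taking $t=0$ leaves the shift unrestricted apart from boundedness. For $s_1\ge s\ge0$ and $t_1\ge t\ge0$, set
$$
\mathcal P=\mathcal P(s,t),\qquad \mathcal P_1=\mathcal P(s,t)\cap\mathcal P(s_1,t_1).
$$
We want protection on $\mathcal P$ and a gain on $\mathcal P_1$. A law is *interior* to a class if it meets the defining conditions with some constant smaller than $M$. We write $P_n\to P$ if $\beta_n\to\beta$ and $f_T,f_E,q,v,\kappa$ converge in $L^2$.

### 2.3 Research goal of this paper

Fix $a\ne0$ and let $\hat\theta$ be a possibly randomized estimator of $a^{\rm T}\beta$. Its local asymptotic risk at $P$ within a class $\mathcal Q$ is
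$$
R(\hat\theta;P,\mathcal Q)=\sup_{B<\infty}\ \sup_{\mathcal Q\ni P_n\to P}\ \limsup_{n\to\infty}E_{P_n}\min\{n(\hat\theta-a^{\rm T}\beta_n)^2,B\}.
$$
We call $\hat\theta$ **safe** if $R(\hat\theta;P,\mathcal P)\le a^{\rm T}V_{\rm ls}(P)a$ for all $P\in\mathcal P$. We call it **efficient on $\mathcal P_1$** if $R(\hat\theta;P,\mathcal P_1)\le a^{\rm T}V_{\rm eff}(P)a$ for all $P\in\mathcal P_1$.

The benchmark uses the optimal weights, so that any improvement on it is due to the external data. Our goal is to decide when one estimator can have both properties.

## 3. Lower Bound and Proposed Estimator

### 3.1 Motivation for the critical exponent

Informally, the gain comes from comparing $Z$ across the samples at nearby covariate values. Suppose $q$ and $w$ oscillate together on $k\gg m$ cells, with amplitudes $\delta$ and $\eta$. The mean of $Z$ in the target population then moves by about $\delta\eta$, which looks like a failure of exchangeability. The oscillation in $q$ cannot be detected if $\delta\ll k^{1/4}m^{-1/2}$, nor that in $w$ if $\eta\ll k^{1/4}n^{-1/2}$.

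Safe borrowing should therefore fail if we can arrange $\delta\eta\gg n^{-1/2}$ within $\mathcal P$, with each oscillation either undetectable or permitted in $\mathcal P_1$. This suggests the exponents
$$
\alpha_0=\frac{d+4s}{4(s+t)},\qquad
\alpha^*=\begin{cases}
\max\Big\{\alpha_0,\ \dfrac{d}{2(s_1+t)}\Big\},& s<d/4,\\[2ex]
\dfrac{d}{2(s+t_1)},& s>d/4 .
\end{cases}
$$
If $s=t=0$, both are infinite, and the upper restrictions on $m$ below are void.

### 3.2 Lower bound for safe estimators

**Theorem 1.** *Let $P_0$ be interior to $\mathcal P$, and suppose $R(\hat\theta;P_0,\mathcal P)\le a^{\rm T}V_{\rm ls}(P_0)a$.*

*(i) If $s<d/4$ and $m=o(n^{\alpha_0})$, then under $P_0$*
$$
n^{1/2}(\hat\theta-a^{\rm T}\beta_0)=n^{-1/2}\sum_{i=1}^n\frac{a^{\rm T}V_{\rm ls}\tilde X_i\epsilon_i}{v(X_i)}+o_p(1).
$$
*(ii) If $s\ne d/4$, $m=o(n^{\alpha^*})$ and $P_0$ is interior to $\mathcal P_1$, then $R(\hat\theta;P_0,\mathcal P_1)=a^{\rm T}V_{\rm ls}(P_0)a$.*

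Part (i) holds at each fixed interior law, however smooth, and it applies even to estimators designed with that law in mind. For estimators of the usual kind, the cost of a gain is unbounded.

**Corollary 2.** *Let $s<d/4$, $m=o(n^{\alpha_0})$, and let $P_0$ be interior to $\mathcal P$. Suppose that under $P_0$*
$$
n^{1/2}(\hat\theta-a^{\rm T}\beta_0)=n^{-1/2}\sum_{i=1}^n\psi(X_i,Y_i)+W_n+o_p(1),
$$
*where $\psi$ has mean zero and finite variance, and $W_n$ is a function of the external sample with a centered, possibly degenerate, normal limit. If the total asymptotic variance is less than $a^{\rm T}V_{\rm ls}a$, then $R(\hat\theta;P_0,\mathcal P)=\infty$.*

**Remark 3 (Discussion on modeling the shift).** Corollary 2 covers the estimators of Wang et al. (2025) whenever they are asymptotically linear at $P_0$ and strictly beat the benchmark, however the density ratio is fitted. It does not contradict their theorem. Our unfavorable laws satisfy the linear model and exchangeability exactly, but their density ratios depart undetectably from that of $P_0$. In this range of $m$, a restriction on the shift beyond (C2), such as their parametric model, is doing essential work in any locally uniform version of their guarantee.

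### 3.3 Proposed estimator that attains the bound

In this subsection assume
$$
s>0,\qquad s\ne d/4,\qquad t\ne d/4,\qquad m/n^{\alpha^*}\to\infty. \tag{1}
$$
The construction uses $M,s,t,s_1,t_1$. Put $\omega=\log\min(n,m/n^{\alpha^*})$, which tends to infinity.

Reserve $\lceil n/\omega^{1/2}\rceil$ target and $\lceil m/\omega^{1/2}\rceil$ external observations. The rest form the main samples, with empirical means $\mathbb P_T$ and $\mathbb P_E$. A *fresh subsample* is an unused block of the reserve, of size $\lceil n/\omega\rceil$ or $\lceil m/\omega\rceil$ unless stated otherwise. We need only a fixed number of them. If the reserve runs out, which has probability tending to zero, we do not borrow.

Partition $[0,1]^d$ into $k\asymp m/\omega^2$ equal dyadic cubes $C_j$. For $l\ge0$, let $\mathcal S_l$ be the piecewise polynomials of degree at most $\lceil\max(s_1,t_1)\rceil$ on the dyadic partition with $k_l=2^{dl}k$ cubes. Let $\Pi_l$ be the $L^2(f_E)$ projection onto $\mathcal S_l$. On $C_j$, let $\mathbf b=(b_1,\ldots,b_r)^{\rm T}$ be the rescaled Legendre basis with $k\int_{C_j}\mathbf b\mathbf b^{\rm T}=I_r$, and put
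$$
G_j=k\int_{C_j}\mathbf b\mathbf b^{\rm T}f_E,\qquad D(x)=\det G_j\quad(x\in C_j).
$$

*Step 1: pilot fits.* Let $H=\tilde x(1-p)\gamma/v_\pi$. Using fresh subsamples and ordinary least squares residuals, estimate $f_T,f_E,q,v,\kappa$ by cell averages on a dyadic partition with of order $n^{1/8}$ cubes. Substitute these estimates, with cell centers for $x$ and $n/(n+m)$ for $\pi$, to get step functions $\hat q,\hat v,\hat v_\pi$ and an estimate $\hat H$ of $H/f_E^{\,r}$. Truncate each to the bounds implied by (C1), giving undefined values an arbitrary value within those bounds.

*Step 2: determinant weights.* Take $r$ fresh external subsamples whose sizes are independent Poisson variables with mean $m/\omega$. Let row $i$ of $\hat G_j$ be
$$
\frac{k\omega}{m}\sum_{X\in\text{subsample }i}I(X\in C_j)\,b_i(X)\,\mathbf b(X)^{\rm T}.
$$
For $x,x'\in C_j$, set
$$
\hat D(x)=\det\hat G_j,\qquad \hat\Phi(x,x')=k\,\mathbf b(x)^{\rm T}{\rm adj}(\hat G_j)\,\mathbf b(x'),
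$$
where adj is the adjugate. Set $\hat\Phi=0$ for points in different cubes.

*Step 3: borrowing.* Define
$$
\hat U=\mathbb P_T\big[\hat H(X)\hat D(X)\{Z-\hat q(X)\}\big]-\mathbb P_T\otimes\mathbb P_E\big[\hat H(X)\hat\Phi(X,X')\{Z'-\hat q(X')\}\big],
$$
where the second factor of a product mean averages the primed variables. Let $\hat\beta_{\rm b}$ solve
$$
\mathbb P_T\{\tilde X(Y-\beta^{\rm T}\tilde X)/\hat v_\pi(X)\}=\hat U.
$$
Let $\hat\beta_{\rm ls}$ be WLS on the main target sample with weights $1/\hat v$.

**Proposition 4.** *Assume (1) and let $P_n\to P$ in $\mathcal P$. There are functions $\xi_{\rm ls},\xi_{\rm eff}$ of the main samples, converging in law to $N(0,V_{\rm ls})$ and $N(0,V_{\rm eff})$, such that*
$$
n^{1/2}(\hat\beta_{\rm ls}-\beta_n)=\xi_{\rm ls}+o_p(1),
$$
$$
n^{1/2}(\hat\beta_{\rm b}-\beta_n)=\xi_{\rm eff}-\{V_{\rm eff}+o_p(1)\}\,n^{1/2}{\rm Bias}_n+o_p(1),
$$
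*where ${\rm Bias}_n=\int\hat HD\,(q-\Pi_0q)(w-\Pi_0w)f_E$ is evaluated at $P_n$.*

No cellwise Gram matrix is inverted, so the bias is an exact product even though the cubes hold few observations. We cannot estimate this product accurately. We can, however, bound it from the data, by measuring one factor and using (C2) for the other.

*Step 4: a bound on the bias.* With primed means denoting fresh subsamples, define for $\varphi\in L^2$
$$
\hat\nu(\varphi)=\begin{cases}
\mathbb P'_T\{\varphi(X)\hat D(X)\}-\mathbb P'_E\otimes\mathbb P''_T\{\varphi(X)\hat\Phi(X,X')\},& s>d/4,\\[1ex]
\mathbb P'_E\{\varphi(X)\hat D(X)Z\}-\mathbb P'_E\otimes\mathbb P''_E\{\varphi(X)\hat\Phi(X,X')Z'\},& s<d/4.
\end{cases}
$$
Put $\sigma=s$ in the first case and $\sigma=t$ in the second. Form two independent copies $\hat\nu_1,\hat\nu_2$, repeating Step 2 for each. For a Lebesgue orthonormal basis $(\varphi_{li})_i$ of $\mathcal S_l$, let
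$$
\hat Q_l=\sum_i\hat\nu_1(\varphi_{li})\,\hat\nu_2(\varphi_{li}).
$$
Let $L\ge0$ be the least integer with $k_L^{(s+t)/d}\ge\omega n^{1/2}$, and put
$$
\hat\Gamma=n^{1/2}\sum_{l=1}^L k_l^{-\sigma/d}\max(\hat Q_l,0)^{1/2}.
$$
If $\sigma=0$, keep only the term $l=L$. The sum is empty if $L=0$.

**Proposition 5.** *Assume (1). Along any sequence in $\mathcal P$, $n^{1/2}|{\rm Bias}_n|\le C\hat\Gamma+o_p(1)$ for a constant $C$. Along any sequence in $\mathcal P_1$, $\omega\hat\Gamma=o_p(1)$.*

The proposed estimator is
$$
\hat\beta=\hat\beta_{\rm b}\,I(\hat\Gamma\le1/\omega)+\hat\beta_{\rm ls}\,I(\hat\Gamma>1/\omega).
$$

**Theorem 6.** *Under (1), for every $a$, the estimator $a^{\rm T}\hat\beta$ is safe on $\mathcal P$ and efficient on $\mathcal P_1$.*

**Remark 7 (Discussion on which smoothness helps).** Only one of $s_1,t_1$ enters $\alpha^*$. When $s>d/4$, additional smoothness of $q$ does not lower the exponent. When $s<d/4$, additional smoothness of $w$ does not. If $m\asymp n$, $s>0$ and $s,t\ne d/4$, a safe estimator can be efficient on a sufficiently smooth subclass exactly when $\max(s,t)>d/4$. For $\mathcal P_1=\mathcal P$ the threshold reduces to $m^{(s+t)/d}\gg n^{1/2}$. This is the two-sample form of the familiar product condition, and we claim no novelty for that special case.

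**Remark 8 (Cases not covered).** We do not settle the window $m\asymp n^{\alpha^*}$ or the case $s=d/4$. Theorem 6 also omits $s=0$ and $t=d/4$. The lower bound concerns one linear combination at a time. The estimator establishes attainability, and we make no claim about its finite-sample performance.

## 4. Numerical Illustration

Take $s=1$ and $t=0$, so that $q$ is Lipschitz and the shift is only bounded. Take $s_1,t_1>d/2$. Theorems 1 and 6 give the following critical external sample sizes.

| $d$ | Safe on $\mathcal P$ and efficient on $\mathcal P_1$ | Efficient on all of $\mathcal P$ |
|---|---|---|
| 3 | any $m\gtrsim n$ suffices | $n^{3/2}$ |
| 5 | $n^{9/4}$ | $n^{5/2}$ |
| 8 | $n^{3}$ | $n^{4}$ |
| 12 | $n^{4}$ | $n^{6}$ |

For a concrete interior law, take uniform covariates in both populations, standard normal errors, $\beta=0$ and $c=0$. Then $\gamma\kappa\approx0.637$, and $m=3n$ gives $V_{\rm eff}\approx0.52\,V_{\rm ls}$. With $d=3$, a safe estimator obtains this entire reduction. With $d=5$, no safe estimator obtains any of it.

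## Supplementary Materials

### S.1 A covariate shift that imitates a failure of exchangeability

In S.1 and S.2, functions refer to $P_0$, and $k,\omega$ are chosen anew. Put
$$
V=a^{\rm T}V_{\rm ls}a,\quad \mathbf h=V_{\rm ls}a/V,\quad h(x)=\mathbf h^{\rm T}\tilde x,\quad \tau=h\kappa/v,\quad S=h\epsilon/v .
$$
Then $a^{\rm T}\mathbf h=1$ and $E_TS^2=1/V$.

**Perturbation directions.** Let $e=\epsilon-\gamma(Z-q)$, so that $E(e\mid X,Z)=0$ and $E(e^2\mid X)=v-\gamma\kappa$. Let $e_K=eI(|e|\le K)$. By (C1), $E(e_K^2\mid X)\ge1/(2M)$ for all large integers $K$. Define the bounded functions
$$
g_0=\frac{Z-q}{q(1-q)},\qquad g_1=\frac{e_K-E(e_K\mid X,Z)}{E(e_K^2\mid X)},\qquad g_2=g_0-\gamma g_1 .
$$
All three have mean zero given $X$, and
$$
E(g_1\mid X,Z)=0,\quad E(\epsilon g_1\mid X)=1,\quad E(g_2\mid X,Z)=g_0,\quad E(\epsilon g_2\mid X)=0,\quad E(Zg_0\mid X)=1. \tag{S1}
$$
Thus $g_1$ moves the mean of $Y$ while fixing $q$, and $g_2$ does the reverse. Put $S_K=hg_1+\tau g_2$. As $K\to\infty$, $g_1\to e/(v-\gamma\kappa)$ in $L^2(P_0)$, and hence $S_K\to S$.

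**Oscillations.** Partition the cube into $k$ equal dyadic cubes $C_j$. For each $\zeta>0$ there is a smooth $\phi$ with the following properties:

- $|\phi|\le1$, and $\phi$ vanishes near the cube boundaries.
- $\int_{C_j}\phi f_T=0$ for every $j$.
- $\phi^2=1$ outside a fraction $\zeta$ of each cube.
- $\|\lambda\phi\|_{[\sigma]}\le C_{\zeta,\sigma}k^{\sigma/d}$ for every $\sigma\ge0$ and every $\lambda$ equal to a constant $\lambda_j=\pm1$ on each $C_j$.

To construct it, rescale $C_j$ to coordinates $z\in[0,1]^d$, and multiply a smooth cutoff by a smoothed sign function of $z_1-z_j^*$. Both smoothings depend only on $\zeta$. The intermediate value theorem gives $z_j^*\in[-1,2]$ for which the integral vanishes.

**Two mixtures.** Suppose the sequences $k$, $\delta>0$, $\eta>0$, $\delta^\circ\in\{0,\delta\}$ and $\eta^\circ\in\{0,\eta\}$ satisfy
$$
\frac mk\to0,\quad \delta k^{s/d}\to0,\quad \eta k^{t/d}\to0,\quad n^{1/2}\delta\eta\to\infty,\quad
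\frac{m^2(\delta-\delta^\circ)^4+n^2(\eta-\eta^\circ)^4}{k}\to0. \tag{S2}
$$
For $|u|\le K$ and cellwise signs $\lambda,\mu$, define laws by their densities relative to $P_0$:

| Law | Target observation | External observation |
|---|---|---|
| $P_{u,\lambda,\mu}$ | $(1+\eta\mu\phi)(1+un^{-1/2}hg_1+\delta\lambda\phi g_2)$ | $1+\delta\lambda\phi g_0$ |
| $P^\circ_{u,\lambda,\mu}$ | $(1+\eta^\circ\mu\phi)(1+un^{-1/2}S_K+\delta^\circ\lambda\phi g_2)$ | $1+\delta^\circ\lambda\phi g_0$ |

By (S1), $P_{u,\lambda,\mu}$ obeys the model of Section 2.1. Its coefficient vector is $\beta_0+un^{-1/2}\mathbf h$, its binary regression is $q+\delta\lambda\phi$, and its density ratio is $w(1+\eta\mu\phi)$. For fixed $K$ and $\zeta$, every factor in the table tends uniformly to one. Interiority and (S2) therefore put these laws in $\mathcal P$ for large $n$. The comparison laws $P^\circ_{u,\lambda,\mu}$ obey the model when $u=0$ and otherwise violate exchangeability.

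Let $\bar\tau$ equal the Lebesgue average $\bar\tau_j$ of $\tau$ on each $C_j$. Put $\rho_j=u\bar\tau_j/(n^{1/2}\delta\eta)$, which tends to zero uniformly. Let $\bar P_u$ be the law of both samples under $P_{u,\lambda,\mu}$, when the pairs $(\lambda_j,\mu_j)$ are drawn independently with probabilities $(1+\rho_j\lambda_j\mu_j)/4$. Let $\bar P_u^\circ$ be the corresponding mixture of $P^\circ_{u,\lambda,\mu}$ over independent uniform signs.

**Lemma S1.** *Under (S2), we can let $K=K_n\to\infty$ and choose $\zeta=\zeta_n$ so that the following hold, uniformly in $|u|\le K$ and in the signs:*

1. *$\|\bar P_u-\bar P_u^\circ\|_{\rm TV}\to0$.*
2. *Eventually $P_{u,\lambda,\mu}\in\mathcal P$ and $\|S_K\|_\infty\le n^{1/8}$. All factors in the table tend uniformly to one.*
3. *If $P_0$ is interior to $\mathcal P_1$ and $\delta^\circ k^{s_1/d}+\eta^\circ k^{t_1/d}\to0$, then eventually $P^\circ_{0,\lambda,\mu}\in\mathcal P_1$.*

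*Proof.* First fix $K$ and $\zeta$. The constants $C_K$ below do not depend on $\zeta$.

Every law in the table gives each cube its probability under $P_0$. Condition on the cube to which each observation belongs. Let $n_j,m_j$ be the two counts in $C_j$, and let $N_j=n_j+m_j$. Under either mixture, the observations in different cubes are now independent. Let $\ell_j(u)$ and $\ell_j^\circ(u)$ be their conditional densities in $C_j$ relative to $P_0$.

For large $n$, $\ell_j^\circ(u)\ge2^{-N_j}$. Subadditivity of the squared Hellinger distance gives
$$
\int\big(\sqrt{d\bar P_u}-\sqrt{d\bar P_u^\circ}\big)^2\le\sum_jE_0\big[2^{N_j}\{\ell_j(u)-\ell_j^\circ(u)\}^2\big]. \tag{S3}
$$

A cube that is empty, or holds only a single external observation, contributes zero. If it holds only a single target observation, then
$$
\ell_j(u)-\ell_j^\circ(u)=un^{-1/2}(\bar\tau\phi^2-\tau)g_2 .
$$
Summing over the $n$ target observations, these cubes contribute at most $C_K\|\bar\tau\phi^2-\tau\|^2$. This is at most $C_K\{\zeta+o(1)\}$, because $\bar\tau\to\tau$ in $L^2$.

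For $N_j\ge2$, expand the products and average over the signs. At $u=0$, only terms with even powers of both amplitudes survive. The two expansions differ only in terms containing an amplitude that has been replaced by zero. Hence
$$
|\ell_j(0)-\ell_j^\circ(0)|\le C_K^{N_j}\{(\delta-\delta^\circ)^2+(\eta-\eta^\circ)^2I(n_j\ge2)\}.
$$
Every surviving term that depends on $u$ contains a factor $un^{-1/2}$ or $\rho_j\delta\eta=u\bar\tau_jn^{-1/2}$, and it requires a target observation. Hence
$$
|\ell_j(u)-\ell_j(0)|+|\ell_j^\circ(u)-\ell_j^\circ(0)|\le C_K^{N_j}n^{-1/2}I(n_j\ge1).
$$

The counts $n_j,m_j$ are independent binomials with means $O(n/k)$ and $O(m/k)$. Both means tend to zero, and $n=O(m)$. Differentiating their generating functions gives, for any fixed $C\ge1$,
$$
E\{C^{N_j}N_j(N_j-1)\}=O\Big(\frac{m^2}{k^2}\Big),\quad
E\{C^{N_j}n_j(n_j-1)\}=O\Big(\frac{n^2}{k^2}\Big),\quad
E\{C^{N_j}n_j(N_j-1)\}=O\Big(\frac{nm}{k^2}\Big).
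$$
So the cubes with $N_j\ge2$ contribute at most
$$
C_K\{m^2(\delta-\delta^\circ)^4+n^2(\eta-\eta^\circ)^4+m\}/k=o(1).
$$

Thus (S3) is at most $C_K\zeta+o(1)$. Choose $\zeta=1/(KC_K)$. For each fixed $K$ and all large $n$, (S3) is then at most $2/K$, all factors are within $1/K$ of one, and the membership and boundedness claims hold. Membership in $\mathcal P_1$ follows in the same way as membership in $\mathcal P$. Letting $K_n$ increase slowly enough proves the lemma. ∎

### S.2 Proofs of Theorem 1 and Corollary 2

**Choice of the sequences.** Let $\alpha=\alpha_0$ in part (i) and $\alpha=\alpha^*$ in part (ii). Put $\omega=\log\min(n,n^\alpha/m)\to\infty$ and $\eta=\omega/(n^{1/2}\delta)$. Any power of $\omega$ is dominated by any positive power of $n$ or of $n^\alpha/m$.

*(a) Part (i), and part (ii) with $s<d/4$ and $\alpha^*=\alpha_0$.* Take
$$
k\asymp m^{2d/(d+4s)},\qquad \delta=k^{-s/d}/\omega,\qquad \delta^\circ=\eta^\circ=0 .
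$$
Then $m/k\to0$, $m^2\delta^4/k\asymp\omega^{-4}$, and $n^2\eta^4/k=\omega^8k^{4s/d-1}\to0$. Also
$$
\eta k^{t/d}\asymp\omega^2m^{2(s+t)/(d+4s)}n^{-1/2}\to0 .
$$

*(b) Part (ii) with $s<d/4$ and $\alpha^*>\alpha_0$.* We first show that $s_1<d/4$. Since $n=O(m)$, we have $\alpha^*>1$, so $s_1+t<d/2$. If $s_1\ge d/4$, then $t<d/4$ and
$$
\alpha^*\le\frac{2d}{d+4t}\le\alpha_0,
$$
because $(d+4s)(d+4t)-8d(s+t)=(d-4s)(d-4t)\ge0$. This is a contradiction.

Now take $k\asymp m\omega$, $\delta=\delta^\circ=k^{-s_1/d}/\omega$ and $\eta^\circ=0$. Then $\eta k^{t/d}=\omega^2k^{(s_1+t)/d}n^{-1/2}\to0$ and $n^2\eta^4/k=\omega^8k^{4s_1/d-1}\to0$.

*(c) Part (ii) with $s>d/4$.* Take $k\asymp m\omega$, $\delta=k^{-s/d}/\omega$, $\delta^\circ=0$ and $\eta^\circ=\eta$. Then $\eta k^{t_1/d}=\omega^2k^{(s+t_1)/d}n^{-1/2}\to0$ and $m^2\delta^4/k=O(k^{1-4s/d})\to0$.

In every case, (S2) and the amplitude condition in Lemma S1(3) hold.

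**Passage to a normal experiment.** Let $T_n=n^{1/2}(\hat\theta-a^{\rm T}\beta_0)$. For fixed $u$ and any choices of signs, $P_{u,\lambda,\mu}\to P_0$ within $\mathcal P$. The risk under $\bar P_u$ is an average of risks at these laws. Lemma S1 therefore gives, for all $u$ and $B$,
$$
\limsup_nE_{\bar P_u^\circ}\min\{(T_n-u)^2,B\}\le R(\hat\theta;P_0,\mathcal P). \tag{S4}
$$

Extend $\bar P_u^\circ$ to the joint law $\mathbb Q_u$ of the signs, the data and any randomization. Then
$$
\frac{d\mathbb Q_u}{d\mathbb Q_0}=\prod_{i=1}^n(1+un^{-1/2}\tilde S_i),\qquad \tilde S=\frac{S_K}{1+\delta^\circ\lambda\phi g_2}.
$$
Under $\mathbb Q_0$ and given the signs, the $\tilde S_i$ are independent and identically distributed. They have mean zero and are bounded by $2n^{1/8}$, and their variance tends to $1/V$ uniformly in the signs. Lindeberg's theorem and a Taylor expansion give
$$
\Delta_n=n^{-1/2}\sum_i\tilde S_i\rightsquigarrow N(0,1/V),\qquad
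\log\frac{d\mathbb Q_u}{d\mathbb Q_0}=u\Delta_n-\frac{u^2}{2V}+o_p(1).
$$

We use Le Cam's third lemma in the following form (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). If a statistic and a likelihood ratio converge jointly to $(W,\Lambda)$ with $E\Lambda=1$, then under the alternative the statistic converges to the law $E\{I(W\in\cdot)\Lambda\}$.

**Proof of Theorem 1.** The right side of (S4) is at most $V$. Taking $u=0$ shows that $T_n$ is tight under $\mathbb Q_0$. Let $(T,\Delta)$ be any subsequential limit of $(T_n,\Delta_n)$.

Under $\mathbb Q_u$, this limit law is tilted by $\exp\{u\Delta-u^2/(2V)\}$. After tilting, $W=V\Delta\sim N(u,V)$, and the conditional law of $T$ given $W$ does not depend on $u$. By (S4) and monotone convergence, $E_u(T-u)^2\le V$ for every $u$.

By Jensen's inequality and the parallelogram identity, the estimator $E\{(T+W)/2\mid W\}$ has risk at most $V-E_u(T-W)^2/4$. But $W$ is admissible for the mean of $N(u,V)$ under squared error (Blyth, 1951). Hence $T=W$ almost surely. As this holds for every subsequential limit,
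$$
T_n-V\Delta_n\to0\quad\text{in }\mathbb Q_0\text{-probability}. \tag{S5}
$$

In part (i), the data have law $P_0$ under $\mathbb Q_0$. Since $S_K\to S$ in $L^2(P_0)$, we have $\Delta_n=n^{-1/2}\sum_iS(X_i,Y_i)+o_p(1)$. So (S5) is the asserted expansion.

In part (ii), (S5) gives $E_{\mathbb Q_0}\min(T_n^2,B)\to E\min(W^2,B)$ with $W\sim N(0,V)$. For each $n$, choose the signs with the largest truncated risk. The resulting laws $P^\circ_{0,\lambda,\mu}$ eventually lie in $\mathcal P_1$, converge to $P_0$, and have coefficient vector $\beta_0$. Letting $B\to\infty$ yields $R(\hat\theta;P_0,\mathcal P_1)\ge V$. The reverse inequality follows from $\mathcal P_1\subset\mathcal P$. ∎

**Proof of Corollary 2.** Use case (a), and let $\varrho=E_T(\psi S)$. By Cauchy–Schwarz, $\varrho^2\le E_T(\psi^2)/V<1$. By Le Cam's third lemma, $T_n-u$ has a normal limit under $\mathbb Q_u$ with mean $u(\varrho-1)$. Inequality (S4), which holds for every estimator, gives $R(\hat\theta;P_0,\mathcal P)\ge u^2(1-\varrho)^2$ for all $u$. ∎

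### S.3 Proof of Proposition 4

We return to the notation of Section 3.3. Treating the reserve as inexhaustible changes only an event of vanishing probability. Here $q,w,f_T,f_E,\epsilon,D,\Pi_l$ refer to $P_n$, while $v,v_\pi,p,\gamma,\kappa,H,V_{\rm ls},V_{\rm eff}$ refer to its limit.

**Pilot fits.** In probability,
$$
\|\hat v-v\|+\|\hat v_\pi-v_\pi\|+\|\hat HD-H\|+\|\Pi_0w-w\|\to0. \tag{S6}
$$
To see this, approximate the limiting functions in $L^2$ by dyadic step functions. Weighted cell averaging and $\Pi_0$ are uniformly bounded on $L^2$, and they eventually reproduce any such step function. The map $f\mapsto\sum_jI_{C_j}k\int_{C_j}\mathbf b\mathbf b^{\rm T}f$ is also uniformly bounded, and it eventually sends a step function $f$ to $fI_r$. Thus the approximation errors vanish, and $\|D-f_E^{\,r}\|\to0$.

The sampling errors also vanish. Each pilot cube receives at least of order $n^{7/8}/\omega$ observations, ordinary least squares is consistent, and $\epsilon^2$ is uniformly integrable by (C1). This proves (S6). Since $s>0$, the bias and variance of a cell average give
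$$
E\|\hat q-q\|^2\le C\{n^{-\min(s,1)/(4d)}+\omega n^{-7/8}\}=o(\omega^{-2}). \tag{S7}
$$

**Determinant weights.** Write
$$
\hat\Phi g(x)=\int\hat\Phi(x,x')g(x')f_E(x')\,dx',\qquad
\hat\Phi^*g(x')=\int\hat\Phi(x,x')g(x)f_E(x)\,dx .
$$
The rows of $\hat G_j$ are independent and unbiased. A determinant or cofactor is a sum of products that use each row at most once. Hence $E\det\hat G_j=\det G_j$ and $E\,{\rm adj}(\hat G_j)=\det(G_j)G_j^{-1}$, so
$$
E\hat D=D,\qquad E\hat\Phi g=E\hat\Phi^*g=D\,\Pi_0g. \tag{S8}
$$

Poisson sampling makes the $\hat G_j$ independent over $j$. Their entries have cumulants of size $O(\omega^{1-i})$ at each order $i\ge2$. Thus every moment of $\hat G_j-G_j$ tends to zero uniformly in $j$, and the same holds for the errors in the determinants and adjugates. Since $\mathbf b$ is bounded and $(\int_{C_j}|g|)^2\le k^{-1}\int_{C_j}g^2$, we obtain
$$
E\|\hat D-D\|^2\to0,\qquad E\|\hat\Phi g-D\Pi_0g\|^2+E\|\hat\Phi^*g-D\Pi_0g\|^2\le o(1)\|g\|^2, \tag{S9}
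$$
$$
\sup_xE\int\hat\Phi(x,x')^2dx'\le Ck. \tag{S10}
$$

For uniformly bounded $g$, the variables $\hat D(x)$, $\hat\Phi g(x)$ and $\hat\Phi^*g(x)$ have uniformly bounded second moments. Moreover,
$$
{\rm var}\Big(\int\varphi\hat Dg\Big)+{\rm var}\Big(\int\varphi\,\hat\Phi g\Big)+{\rm var}\Big(\int\varphi\,\hat\Phi^*g\Big)\le C\|\varphi\|^2/k. \tag{S11}
$$
Indeed, each integral is a sum over $j$ of independent terms with second moments at most $C(\int_{C_j}|\varphi|)^2$.

**Expansion of $\hat U$.** Condition on the pilot fits and put $g=q-\hat q$. Because $\hat H$ is constant on each $C_j$,
$$
E(\hat U\mid\hat G)=\int\hat H(\hat Dg-\hat\Phi g)f_T=\int\hat Hg\,\hat Df_T-\int\hat Hgf_E\,\hat\Phi^*w .
$$
By (S11) and (S7), its variance is at most $C\|g\|^2/k=o_p(1/n)$. By (S8) and $\hat q\in\mathcal S_0$, its mean is $\int\hat HD(q-\Pi_0q)wf_E$. This equals ${\rm Bias}_n$, since each coordinate of $\hat HD\,\Pi_0w$ belongs to $\mathcal S_0$.

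Now condition also on $\hat G$, and apply the two-sample Hoeffding decomposition to $\hat U$. By (S10), its degenerate term has mean square $O\{k/(nm)\}=o(1/n)$. Its linear terms are the centered target and external means of
$$
\hat H\{\hat D(Z-\hat q)-\hat\Phi g\}\qquad\text{and}\qquad -\hat H(Z-\hat q)\,\hat\Phi^*w .
$$
By (S6), (S7) and (S9), their $L^2$ distances from $H(Z-q)$ and $-Hw(Z-q)$ are $o_p(1)$. Since $n=O(m)$,
$$
\hat U=\mathbb P_T\{H(Z-q)\}-\mathbb P_E\{Hw(Z-q)\}+{\rm Bias}_n+o_p(n^{-1/2}).
$$

**Conclusion.** By (S6) and $E(\epsilon\mid X)=0$, we have $\mathbb P_T\{\tilde X\epsilon(\hat v_\pi^{-1}-v_\pi^{-1})\}=o_p(n^{-1/2})$. Also $\mathbb P_T(\tilde X\tilde X^{\rm T}/\hat v_\pi)\to V_{\rm eff}^{-1}$ in probability. The expansion of $\hat\beta_{\rm b}$ follows with
$$
\xi_{\rm eff}=n^{1/2}V_{\rm eff}\big[\mathbb P_T\{\tilde X\epsilon/v_\pi-H(Z-q)\}+\mathbb P_E\{Hw(Z-q)\}\big].
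$$
The summands are centered and have bounded third moments. We have $(n/m)w\to p/(1-p)$ and $\gamma^2q(1-q)\to\gamma\kappa$ in $L^2$. Therefore $n$ times the covariance of the bracket tends to
$$
E_T\Big[\frac{\tilde X\tilde X^{\rm T}}{v_\pi^2}\{v-2(1-p)\gamma\kappa+(1-p)^2\gamma\kappa+p(1-p)\gamma\kappa\}\Big]=V_{\rm eff}^{-1}.
$$
Lyapunov's theorem gives the normal limit. The same argument without $\hat U$ gives the claim for $\hat\beta_{\rm ls}$, with $\xi_{\rm ls}=n^{1/2}V_{\rm ls}\mathbb P_T(\tilde X\epsilon/v)$. ∎

### S.4 Proof of Proposition 5

Define $(g,g',n_*)=(q,w,n)$ if $s>d/4$, and $(g,g',n_*)=(w,q,m)$ if $s<d/4$. In both cases $\|g\|_{[\sigma]}\le M$. Put
$$
\nu=D(g'-\Pi_0g')f_E .
$$
By (S8), $E\hat\nu(\varphi)=\int\varphi\nu$. Let $Q_l$ be the squared norm of the Lebesgue projection of $\nu$ onto $\mathcal S_l$. Define $\Gamma$ as $\hat\Gamma$ with $Q_l$ in place of $\hat Q_l$.

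**The bias is controlled by $\Gamma$.** Taylor approximation and the bounds on $f_E$ give
$$
\|q-\Pi_lq\|\le Ck_l^{-s/d},\qquad \|w-\Pi_lw\|\le Ck_l^{-t/d}.
$$
Telescoping,
$$
{\rm Bias}_n=\sum_{l=1}^L\int\hat H(\Pi_lg-\Pi_{l-1}g)\,\nu+\int\hat H(g-\Pi_Lg)\,\nu .
$$
Each coordinate of $\hat H(\Pi_lg-\Pi_{l-1}g)$ lies in $\mathcal S_l$ and has norm at most $Ck_l^{-\sigma/d}$. So the $l$th term is at most $Ck_l^{-\sigma/d}Q_l^{1/2}$ in norm. When $\sigma=0$, treat the sum as the single term $\int\hat H(\Pi_Lg-\Pi_0g)\nu$, which is at most $CQ_L^{1/2}$.

By orthogonality, the last integral equals $\int\hat HD(q-\Pi_Lq)(w-\Pi_Lw)f_E$, which is $O(k_L^{-(s+t)/d})$. The definition of $L$ now gives
$$
n^{1/2}|{\rm Bias}_n|\le C\Gamma+C/\omega. \tag{S12}
$$

**Estimation of $\Gamma$.** We claim that
$$
{\rm var}\{\hat\nu(\varphi)\}\le\varsigma^2\|\varphi\|^2,\qquad \varsigma^2=C\omega^2/n_* .
$$
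By (S11), the conditional mean given $\hat G$ has variance at most $C\|\varphi\|^2/k\le C\omega^2\|\varphi\|^2/m$. Given $\hat G$, apply the Hoeffding decomposition. The linear terms are averages of functions bounded in absolute value by $|\varphi\hat D|$, $|\varphi\,\hat\Phi g'|$ or $|\hat\Phi^*\varphi|$. Each has mean square at most $C\|\varphi\|^2$, so they contribute at most $C\omega\|\varphi\|^2/n_*$. By (S10), the degenerate term contributes at most $Ck\omega^2\|\varphi\|^2/(mn_*)$. This proves the claim.

Thus $\hat Q_l$ is the inner product of two independent, identically distributed vectors of dimension $rk_l$. Their mean has squared norm $Q_l$, and their covariance is at most $\varsigma^2I$. Consequently
$$
E\hat Q_l=Q_l,\qquad {\rm var}(\hat Q_l)\le2\varsigma^2Q_l+rk_l\varsigma^4 .
$$
For $y\ge0$,
$$
|\max(x,0)^{1/2}-y^{1/2}|\le\min\big(|x-y|/y^{1/2},\ |x-y|^{1/2}\big).
$$
Use the first bound if $Q_l\ge\varsigma^2k_l^{1/2}$ and the second otherwise. Either way, $E|\max(\hat Q_l,0)^{1/2}-Q_l^{1/2}|\le C\varsigma k_l^{1/4}$. Hence
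$$
E|\hat\Gamma-\Gamma|\le C\omega\,(n/n_*)^{1/2}\sum_{l=1}^Lk_l^{1/4-\sigma/d}. \tag{S13}
$$

If $\sigma>d/4$, the right side is $O(\omega k^{1/4-\sigma/d})=o(1/\omega)$.

Otherwise (1) forces $\sigma=t<d/4$, $s<d/4$ and $n_*=m$. If $L\ge1$, then $k_L\le C(\omega n^{1/2})^{d/(s+t)}$, and the sum is dominated by its last term. So (S13) is at most
$$
C\omega^{C}(n/m)^{1/2}\,n^{(d-4t)/\{8(s+t)\}}=C\omega^{C}(n^{\alpha_0}/m)^{1/2}=o(1/\omega),
$$
because $m/n^{\alpha_0}\ge e^\omega$. In all cases, $\omega E|\hat\Gamma-\Gamma|\to0$ uniformly on $\mathcal P$. With (S12), this proves the first assertion.

**The smooth subclass.** We have $Q_l\le\|\nu\|^2$, and the sum defining $\Gamma$ is geometric or has at most one term. Therefore
$$
\Gamma\le Cn^{1/2}k^{-\sigma/d}\|g'-\Pi_0g'\|.
$$
On $\mathcal P_1$, this is at most $Cn^{1/2}k^{-(s+t_1)/d}$ if $s>d/4$, and at most $Cn^{1/2}k^{-(s_1+t)/d}$ if $s<d/4$. Since $k\asymp m/\omega^2$ and $m\ge e^\omega n^{\alpha^*}$, the relevant bound is $o(1/\omega)$. Hence $\omega\hat\Gamma=o_p(1)$. ∎

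### S.5 Proof of Theorem 6

Let $P_n\to P$ in $\mathcal P$, and let $A=\{\hat\Gamma\le1/\omega\}$. By Proposition 5, $I_A\,n^{1/2}{\rm Bias}_n=o_p(1)$. Proposition 4 then gives
$$
n^{1/2}(\hat\beta-\beta_n)=I_A\,\xi_{\rm eff}+(1-I_A)\,\xi_{\rm ls}+o_p(1).
$$
The event $A$ depends only on the reserve and the Poisson variables, so it is independent of $(\xi_{\rm eff},\xi_{\rm ls})$. For every $B$,
$$
E_{P_n}\min\{n(a^{\rm T}\hat\beta-a^{\rm T}\beta_n)^2,B\}\le{\rm pr}(A)\,a^{\rm T}V_{\rm eff}a+\{1-{\rm pr}(A)\}\,a^{\rm T}V_{\rm ls}a+o(1).
$$
The right side is at most $a^{\rm T}V_{\rm ls}a+o(1)$, which proves safety. If $P_n\in\mathcal P_1$, then ${\rm pr}(A)\to1$ by Proposition 5, which proves efficiency. ∎
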